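# V-proximal trustworthy renormings and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract:** The V-proximal subdifferential is generated by the minimizers in local V-Moreau envelopes. It depends on the norm, and its calculus rests on a fuzzy sum rule known as V-proximal trustworthiness. We prove that every reflexive Banach space, separable or not, has an equivalent norm with this rule. Every $p$-uniformly smooth and $q$-uniformly convex norm can be approximated by trustworthy norms with the same $p$ and $q$. More generally, a weakly compactly generated space has an equivalent Fréchet smooth trustworthy norm if and only if both the space and its dual have the Radon–Nikodým property. For the Fréchet smooth norms constructed, V-proximal subgradients generate the Mordukhovich subdifferential and the Clarke normal cone. We also find two obstructions, valid for every Gâteaux smooth norm: without the Radon–Nikodým property some proper lower semicontinuous function has no V-proximal subgradient at all, and the sum rule fails in every space containing $\ell^1$. It foll.ows that a Banach lattice, or a weakly sequentially complete space, has an equivalent smooth trustworthy norm exactly when it is reflexive.

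**Keywords:** local V-Moreau envelope; V-proximal subdifferential; fuzzy sum rule; renorming; Radon–Nikodým property

**Mathematics Subject Classification:** 49J52, 46B03, 46B22, 46B26

## 1. Introduction

Let $X$ be a real Banach space whose norm is smooth, that is, Gâteaux differentiable off the origin. Let $J$ be its normalized duality mapping, and put
$$V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2 .$$
This functional defines Alber's generalized projection [1]. For $f:X\to\mathbb R\cup\{+\infty\}$ and $\lambda,\rho>0$, Bounkhel [6] studied the local V-Moreau envelope
$$e^V_{\lambda,\bar x,\rho}f(x^*)=\inf_{y\in\bar x+\rho\mathbb B}\Big[f(y)+\frac1{2\lambda}V(x^*,y)\Big]\tag{1.1}$$
and its set of minimizers $\pi^{f,\lambda}_{\bar x,\rho}(x^*)$.

The V-proximal subdifferential $\partial^\pi f(x)$ at $x\in\operatorname{dom}f$, introduced in [7], consists of those $x^*\in X^*$ for which there are $\sigma,\rho>0$ with
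$$\langle x^*,y-x\rangle\le f(y)-f(x)+\sigma V(Jx,y),\qquad y\in x+\rho\mathbb B.\tag{1.2}$$
Expanding $V$ shows that (1.2) means $x\in\pi^{f,\lambda}_{x,\rho}(Jx+\lambda x^*)$, where $\lambda=1/(2\sigma)$. So $\partial^\pi f$ records exactly the first-order information carried by the minimizers in (1.1). A basic question for the theory is whether this information supports a calculus, as it does in Hilbert spaces.

Following [9], we call the norm *V-proximal trustworthy*, or simply *trustworthy*, if
$$\partial^\pi(f_1+f_2)(u)\subset\bigcup\big\{\partial^\pi f_1(u_1)+\partial^\pi f_2(u_2):u_i\in U_{f_i}(u,\epsilon)\big\}+\epsilon\mathbb B_*\tag{1.3}$$
whenever $\epsilon>0$, $f_1$ is lower semicontinuous (l.s.c.), and $f_2$ is Lipschitz near $u$. Here
$$U_f(u,\epsilon)=\{x\in u+\epsilon\mathbb B:|f(x)-f(u)|<\epsilon\}.$$

The rule (1.3) was obtained in [5] under additional assumptions on the norm, and [9] treats Lebesgue, Sobolev and Schatten spaces with exponent in $(1,\infty)$. These examples are all superreflexive. Trustworthiness is a hypothesis, on top of $p$-uniform smoothness and $q$-uniform convexity, in the characterization of V-primal lower nice functions in [8] and [6, Proposition 3.2]. Related subgradients for Bregman distances on $\mathbb R^n$ are studied in [15, 20].

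For proximal normals defined by nearest points, the corresponding question has a classical answer. Borwein and Strojwas [4] recovered the Clarke normal cone from them in suitably normed reflexive spaces. This cannot be done in a nonreflexive space, since the kernel of a functional that does not attain its norm has no nonzero normal of that kind.

In this paper we ask which Banach spaces carry a trustworthy norm. The answer involves the Radon–Nikodým property (RNP), and it reaches beyond reflexivity. Our results are the following.

1. Suppose that $X$ has the RNP and is either separable, or weakly compactly generated (WCG) and Asplund. After an arbitrarily small change of a given smooth norm, every Fréchet subgradient of an l.s.c. function is a norm limit of V-proximal subgradients at nearby points. If the given norm is Fréchet smooth, the new norm is trustworthy. Power types of smoothness and convexity are preserved (Theorem 3.1).
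2. If $X$ fails the RNP, then for every smooth norm some proper l.s.c. function, bounded below, has no V-proximal subgradient anywhere (Theorem 3.2).
3. If $X$ contains $\ell^1$, then no smooth norm on $X$ is trustworthy (Theorem 3.3).

The resulting characterizations are collected in Theorem 3.4.

The construction uses classical renorming ideas. In the separable case our norm is essentially Kadec's norm, built from distances to finite-dimensional subspaces (see [10, Chapter II]). In the nonseparable case we select large coordinates, as Troyanski did [19], and smooth a maximum by a locally finite sum (compare [10, Chapter V]). The step that links these norms to the calculus is Lemma 2.3. It approximates $\|\cdot-\bar x\|$ by functions whose Lipschitz constants stay bounded and which have a V-proximal supergradient at every point.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $\mathbb B$, $\mathbb B_*$ | Closed unit balls of $X$ and $X^*$ |
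| $D_\varphi(y,x)$ | $\varphi(y)-\varphi(x)-\langle\varphi'(x),y-x\rangle$ |
| $\partial^Ff$, $\partial^Mf$ | Fréchet and Mordukhovich subdifferentials |
| $\partial^{L\pi}f(x)$ | Weak* limits of sequences $x_n^*\in\partial^\pi f(x_n)$ with $x_n\to x$, $f(x_n)\to f(x)$ |
| $\psi_S$ | Indicator function of $S$ |
| $N^{L\pi}(S,x)$ | $\partial^{L\pi}\psi_S(x)$ |
| $N^C(S,x)$ | Clarke normal cone |

## 2. Preliminaries

All norms considered on $X$ are equivalent to the given one. Note that $V(Jx,y)=D_{\|\cdot\|^2}(y,x)$. The remainder $D_\varphi$ is linear in $\varphi$, and it is nonnegative when $\varphi$ is convex.

We use the following known results.

- **(F1)** (Stegall [18].) Let $X$ have the RNP, and let $f$ be proper, l.s.c. and bounded below on a closed ball. Then $f-u^*$ attains its minimum on that ball for some $u^*\in X^*$ of arbitrarily small norm.
- **(F2)** A space with a Fréchet smooth norm is Asplund, and $X$ is Asplund if and only if $X^*$ has the RNP [10]. In an Asplund space, (1.3) holds with $\partial^F$ in place of $\partial^\pi$ [12]. Moreover, $\partial^Mf(x)$ is obtained from $\partial^F f$ by the limiting process of Table 1 for l.s.c. $f$, and $N^C(S,x)$ is the weak* closed convex hull of $\partial^M\psi_S(x)$ for closed $S$ [17].
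- **(F3)** (See [13].) Let $X$ be separable, or WCG and Asplund. For any given norm, there is a biorthogonal system $(e_\gamma,e_\gamma^*)_{\gamma\in\Gamma}$ such that the $e_\gamma$ span a dense subspace, the $e^*_\gamma$ span a $1$-norming subspace, and $\{\gamma:\langle x^*,e_\gamma\rangle\ne0\}$ is countable for each $x^*\in X^*$. In the second case one takes a shrinking Markushevich basis. Separable spaces have smooth norms, and WCG Asplund spaces have Fréchet smooth norms.
- **(F4)** The unit ball of a superreflexive space, in its weak topology, is a uniform Eberlein compact [3]. If a weakly compact set $K\subset c_0(\Gamma)$ is uniform Eberlein and $t>0$, then $\Gamma$ is an increasing union of sets $\Gamma_m$ with $\sup_{z\in K}\#\{\gamma\in\Gamma_m:|z_\gamma|>t\}<\infty$ for each $m$ [2].

To treat three kinds of smoothness together, we say that the square $\varphi$ of a continuous seminorm is of class

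- $\mathrm G$, if it is Gâteaux differentiable;
- $\mathrm F$, if it is Fréchet differentiable;
- $\mathrm U_p$, where $1<p\le2$, if it is differentiable and $D_\varphi(x+h,x)\le C\|h\|^p$ for all $x,h\in\mathbb B$.

A norm is smooth, Fréchet smooth, or $p$-uniformly smooth exactly when its square is of class $\mathrm G$, $\mathrm F$, or $\mathrm U_p$.

If $\varphi\le M\|\cdot\|^2$, then $\varphi$ is $4M$-Lipschitz on $2\mathbb B$. Hence, by dominated convergence, each class is stable under sums $\sum c_n\varphi_n$ with $c_n>0$, $\varphi_n\le M_n\|\cdot\|^2$ and $\sum c_nM_n<\infty$. For $\mathrm U_p$ we also require $\sum c_nC_n<\infty$, where $C_n$ is the constant of $\varphi_n$. The remainders add term by term.

For the rest of this section, $X$ is as in (F3), and $\|\cdot\|^2$ is of class $\mathcal S$, one of these three classes. Normalize $\|e^*_\gamma\|=1$ and write $y_\gamma=\langle e^*_\gamma,y\rangle$. Then $(y_\gamma)\in c_0(\Gamma)$. Put $\operatorname{supp}y=\{\gamma:y_\gamma\ne0\}$ and, for finite $A\subset\Gamma$,
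$$E_A=\operatorname{span}\{e_\gamma:\gamma\in A\},\qquad d_A(y)=\operatorname{dist}(y,E_A).$$
If $w\in E_A$ is nearest to $x$, then $\|\cdot-w\|^2$ majorizes the convex function $d_A^2$ and agrees with it at $x$. Also $\|x-w\|\le\|x\|$. Therefore $d_A^2$ is of class $\mathcal S$, with a constant independent of $A$ when $\mathcal S=\mathrm U_p$.

For $v\neq0$, let $v^\sharp$ be the functional of norm one with $\langle v^\sharp,v\rangle=\|v\|$. Call $S\subset\Gamma$ *saturated* if $\langle v^\sharp,e_\gamma\rangle=0$ whenever $\gamma\notin S$ and $v$ is a nonzero finite rational combination of $\{e_\beta:\beta\in S\}$.

Intersections and directed unions of saturated sets are saturated. So each $T\subset\Gamma$ lies in a smallest saturated set $\widehat T$, and
$$\widehat T=\bigcup\{\widehat F:F\subset T\text{ finite}\}.\tag{2.1}$$
By (F3), $\widehat F$ is countable when $F$ is finite. We write $S(x)=\widehat{\operatorname{supp}x}$. The next lemma is the usual construction of projections from such a system.

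**Lemma 2.1.** *For each saturated $S$ there is a linear projection $P_S$ with $\|P_S\|\le1$, which fixes $e_\gamma$ for $\gamma\in S$ and annihilates the other $e_\gamma$. Moreover, $P_SP_{S'}=P_{S\cap S'}$ and $P_{S(x)}x=x$.*

*Proof.* Let $v\ne0$ be a rational combination of $\{e_\gamma:\gamma\in S\}$, and let $w$ be a combination of the remaining vectors. Then $\|v\|=\langle v^\sharp,v+w\rangle\le\|v+w\|$. By density, $P_S$ exists and $(P_Sy)_\gamma=1_S(\gamma)y_\gamma$ for all $y$. The two identities follow because the $e_\gamma^*$ separate points. □

For each finite $F\subset\Gamma$, choose numbers $c_{F,A}>0$, indexed by the finite sets $A\subset\widehat F$, with $\sum_Ac_{F,A}(1+\#A)\le1$. Define
$$k_F(y)=\sum_{A}c_{F,A}\Big(d_A(y)^2+\sum_{\gamma\in A}y_\gamma^2\Big).\tag{2.2}$$
Then $0\le k_F\le\|\cdot\|^2$, and $k_F$ is of class $\mathcal S$, uniformly in $F$ when $\mathcal S=\mathrm U_p$. There may be uncountably many functions $k_F$. We now place them inside countably many norms.

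**Lemma 2.2.** *There is a countable family $\mathcal N$ of norms, with squares of class $\mathcal S$, that has the following property. For each $x\ne0$ and each finite $F_0\subset\operatorname{supp}x$, there are $N\in\mathcal N$, a finite set $F\supset F_0$ and $\delta>0$ such that*
$$D_{N^2}(y,x)\ge\delta D_{k_F}(y,x)\quad\text{for all }y\text{ near }x.\tag{2.3}$$

*Proof.* For rational $\tau\in(0,1)$ we choose sets $\Gamma^\tau_m$, $m\ge1$, increasing to $\Gamma$. If $\mathcal S$ is $\mathrm G$ or $\mathrm F$, take $\Gamma_m^\tau=\Gamma$. If $\mathcal S=\mathrm U_p$, then $X$ is superreflexive and $y\mapsto(y_\gamma)$ embeds $\mathbb B$ weakly homeomorphically in $c_0(\Gamma)$. By (F4) we can then arrange that
$$\sup_{y\in\mathbb B}\#\{\gamma\in\Gamma_m^\tau:y_\gamma^2>\tau/2\}<\infty.\tag{2.4}$$

**Step 1: Definition of the norms.** Fix $m$, $\tau$ and a rational $\delta\in(0,\tau/4]$. Let $F$ range over the subsets of $\Gamma_m^\tau$ with at most $m$ elements, and set
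$$\varphi_F(y)=(1+m\tau)\|y\|^2+\sum_{\gamma\in F}\big(y_\gamma^2-\tau\|y\|^2\big)+\delta k_F(y).$$
The total coefficient of $\|y\|^2$ is $1+(m-\#F)\tau\ge1$. Thus $\varphi_F$ is of class $\mathcal S$, the function $\varphi_F-\delta k_F$ is convex, and
$$\|y\|^2\le\varphi_F(y)\le(m+2)\|y\|^2 .$$
Put
$$\kappa=\frac{\delta}{4(m+2)},\qquad\theta(t)=\Big(\frac{(t-1+\kappa)_+}{\kappa}\Big)^3,\qquad\Phi=\sum_F\theta\circ\varphi_F.$$
The function $\Phi:X\to[0,+\infty]$ is even, convex and l.s.c., and it vanishes near $0$. Since $\theta(1)=1$, the set $K=\{\Phi\le1\}$ lies in $\mathbb B$. Hence $K$ is the unit ball of an equivalent norm $N$. Let $\mathcal N$ consist of these norms for all $(m,\tau,\delta)$.

**Step 2: Local finiteness.** Let $y\in K$ and suppose that $\varphi_F(y)>1-2\kappa$. Then $\|y\|^2>1/(2(m+2))$, so $2\kappa<\delta\|y\|^2$. For $\gamma\in F$ we have $\varphi_{F\setminus\{\gamma\}}(y)\le1$. Therefore
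$$-\delta\|y\|^2<\varphi_F(y)-\varphi_{F\setminus\{\gamma\}}(y)\le y_\gamma^2-(\tau-\delta)\|y\|^2 .$$
It follows that $F$ is contained in the finite set $\{\gamma\in\Gamma_m^\tau:y_\gamma^2>\tau\|y\|^2/2\}$.

The $\varphi_F$ have a common Lipschitz constant on $2\mathbb B$. So only these finitely many $F$ contribute to $\Phi$ on a ball about $y$, whose radius does not depend on $y\in K$. Under (2.4), their number is also bounded independently of $y$.

Consequently $\Phi$ is continuous near each $y\in K$, and it is Gâteaux or Fréchet differentiable at $y$ according to $\mathcal S$. If $\mathcal S=\mathrm U_p$, the identity
$$D_{\theta\circ\varphi}(z,y)=\theta'(\varphi(y))D_\varphi(z,y)+D_\theta(\varphi(z),\varphi(y))$$
gives $D_\Phi(y+u,y)\le C\|u\|^p$ for small $u$, uniformly in $y\in K$.

**Step 3: Smoothness of $N$.** Let $N(y)=1$. Then $\Phi(y)=1$, and $\langle\Phi'(y),y\rangle\ge1$ by convexity. The functional $\ell=\Phi'(y)/\langle\Phi'(y),y\rangle$ satisfies $\ell(y)=1$ and $|\ell|\le N$.

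For small $h$, write $y+h=(1+\ell(h))(y+u)$, where
$$u=\frac{h-\ell(h)y}{1+\ell(h)}\in\ker\ell .$$
Convexity and $\Phi(0)=0$ give $N\le\max\{1,\Phi\}$. Hence
$$0\le N(y+h)-1-\ell(h)\le(1+\ell(h))\,D_\Phi(y+u,y).$$
By Step 2, $N^2$ is of class $\mathcal S$. In the Gâteaux case, note that $u$ stays on a fixed line through $0$ when $h$ does.

**Step 4: Proof of (2.3).** Choose a rational $\tau\in(0,1)$ with $\tau\|x\|^2<x_\gamma^2$ for $\gamma\in F_0$, and $\tau\|x\|^2\ne x_\gamma^2$ for all $\gamma$. Since $(x_\gamma)\in c_0(\Gamma)$, the set
$$F=\{\gamma:x_\gamma^2>\tau\|x\|^2\}$$
is finite, and there is $c>0$ with $\big|x_\gamma^2-\tau\|x\|^2\big|\ge c\|x\|^2$ for all $\gamma$. Take $m\ge\#F$ with $F\subset\Gamma_m^\tau$, and a rational $0<\delta\le\min\{c,\tau\}/4$.

By homogeneity we may assume that $\varphi_F(x)=1$. For every other index $F'$,
$$\varphi_{F'}(x)\le1-(c-\delta)\|x\|^2\le1-\frac{3\delta}{m+2}<1-2\kappa .$$
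Thus $\Phi=\theta\circ\varphi_F$ near $x$. For $y$ near $x$ this gives $\Phi\big(y/\sqrt{\varphi_F(y)}\big)=1$, that is, $N(y)^2=\varphi_F(y)$. Since $\varphi_F-\delta k_F$ is convex, (2.3) follows. □

Enumerate $\mathcal N=\{N_1,N_2,\dots\}$. Given $\varepsilon>0$, define
$$\|y\|_\circ^2=\|y\|^2+\sum_nc_nN_n(y)^2,\tag{2.5}$$
with $c_n>0$ so small that $\|\cdot\|_\circ\le(1+\varepsilon)\|\cdot\|$ and $\|\cdot\|_\circ^2$ is of class $\mathcal S$.

From here to the end of Theorem 3.1, $J$, $V$ and $\partial^\pi$ refer to $\|\cdot\|_\circ$. Distances, dual norms and Lipschitz constants still refer to $\|\cdot\|$.

**Proposition 2.1.** *For each $x\in X$ and each finite $A\subset S(x)$, there is $\sigma>0$ such that*
$$D_{d_A^2}(y,x)+\sum_{\gamma\in A}(y_\gamma-x_\gamma)^2\le\sigma V(Jx,y)\quad\text{for all }y\text{ near }x.\tag{2.6}$$

*Proof.* We have $V(Jx,y)=D_{\|\cdot\|^2}(y,x)+\sum_nc_nD_{N_n^2}(y,x)$, a sum of nonnegative terms. If $x=0$, then $A=\emptyset$ and $d_A=\|\cdot\|$, so $\sigma=1$ works.

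If $x\ne0$, then (2.1) gives a finite $F_0\subset\operatorname{supp}x$ with $A\subset\widehat{F_0}$. Take $N$ and $F$ from Lemma 2.2. By (2.2), the left side of (2.6) is at most $c_{F,A}^{-1}D_{k_F}(y,x)$. Now apply (2.3). □

Estimate (2.6) at $x$ covers only the coordinates in $S(x)$, and these may be unrelated to the coordinates of a prescribed point $\bar x$. We overcome this by taking a minimum over saturated sets.

**Lemma 2.3.** *For each $\bar x\in X$ and $\eta>0$, there is a $5$-Lipschitz function $g:X\to[0,\infty)$ with the following properties.*

*(i) $g(\bar x)\le10\eta$, and $g(y)\ge\|y-\bar x\|-\eta$ for all $y$.*

*(ii) For every $x\in X$ there are $g^*\in5\mathbb B_*$ and $\sigma>0$ such that, for all $y$ near $x$,*
$$g(y)\le g(x)+\langle g^*,y-x\rangle+\sigma V(Jx,y).$$

*Proof.* Choose a finite set $A_0$ and $v\in E_{A_0}$ with $\|v-\bar x\|\le\eta$. The $e_\gamma^*$ span a $1$-norming subspace, and the unit sphere of $E_{A_0}$ is compact. So there is a finite $A\supset A_0$ such that the seminorm
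$$\nu(y)=\sup\big\{\langle a,y\rangle:a\in\mathbb B_*\cap\operatorname{span}\{e_\gamma^*:\gamma\in A\}\big\}$$
satisfies $\nu\ge\frac12\|\cdot\|$ on $E_{A_0}$.

This seminorm is at most $\|\cdot\|$ and depends only on $(y_\gamma)_{\gamma\in A}$. By mollification in $\mathbb R^A$ with an even kernel, we obtain a $1$-Lipschitz function $\Psi$ on $X$ that is a $C^\infty$ function of these coordinates and satisfies
$$\nu(y-v)\le\Psi(y)\le\nu(y-v)+\eta .$$
For saturated $S$, put
$$g_S(y)=3\sqrt{\eta^2+d_{A_0\cap S}(y)^2}+2\Psi(P_Sy),\qquad g=\min_Sg_S .$$
Each $g_S$ is $5$-Lipschitz and Gâteaux differentiable. It depends on $S$ only through $S\cap A$, so the minimum is over finitely many functions.

(i) First, $g(\bar x)\le g_\Gamma(v)+5\eta\le10\eta$. Next, fix $S$ and $y$. Let $w\in E_{A_0\cap S}$ be nearest to $y$, and put $d=\|y-w\|$. Since $P_Sw=w$,
$$\nu(P_Sy-v)\ge\nu(w-v)-\|P_S(y-w)\|\ge\tfrac12\|w-v\|-d .$$
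Hence $g_S(y)\ge d+\|w-v\|\ge\|y-v\|\ge\|y-\bar x\|-\eta$.

(ii) Choose $S$ with $g(x)=g_S(x)$, and let $T=S\cap S(x)$. By Lemma 2.1, $P_Tx=P_Sx$. The contraction $P_{S(x)}$ fixes $x$ and maps $E_{A_0\cap S}$ into $E_{A_0\cap T}$, so $d_{A_0\cap T}(x)\le d_{A_0\cap S}(x)$. Therefore $g_T(x)=g(x)$, while $g\le g_T$ everywhere.

By the concavity of the square root and Taylor's formula for $\Psi$, there is $C>0$ such that, for $y$ near $x$,
$$D_{g_T}(y,x)\le\frac3{2\eta}D_{d^2_{A_0\cap T}}(y,x)+C\sum_{\gamma\in A\cap T}(y_\gamma-x_\gamma)^2 .$$
Since $T\subset S(x)$, Proposition 2.1 bounds the right side by a multiple of $V(Jx,y)$. Take $g^*=g_T'(x)$. □

## 3. Main results

We begin with the renorming theorem.

**Theorem 3.1.** *Let $X$ have the RNP and be either separable, or WCG and Asplund. Let $\|\cdot\|$ be a smooth norm on $X$, and let $\varepsilon>0$. There is a smooth norm $\|\cdot\|_\circ$, with $\|\cdot\|\le\|\cdot\|_\circ\le(1+\varepsilon)\|\cdot\|$, for which the following statements hold. In them, $f$ is any l.s.c. function and $\bar x\in\operatorname{dom}f$.*

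*(a) If $\alpha>0$ and $f+\alpha\|\cdot-\bar x\|$ has a local minimum at $\bar x$, then for every $\epsilon>0$ there are $x\in U_f(\bar x,\epsilon)$ and $x^*\in\partial^\pi f(x)$ with $\|x^*\|\le11\alpha$.*

*(b) If $\bar x^*\in\partial^Ff(\bar x)$, then for every $\epsilon>0$ there are $x\in U_f(\bar x,\epsilon)$ and $x^*\in\partial^\pi f(x)$ with $\|x^*-\bar x^*\|\le\epsilon$.*

*(c) If $\|\cdot\|$ is Fréchet smooth, $p$-uniformly smooth for a given $p$, or $q$-uniformly convex, then $\|\cdot\|_\circ$ can be chosen to have the same properties simultaneously.*

*(d) If $\|\cdot\|$ is Fréchet smooth, then $\|\cdot\|_\circ$ is trustworthy. Moreover,*
$$\partial^{L\pi}f(\bar x)=\partial^Mf(\bar x),\qquad N^C(S,x)=\overline{\operatorname{co}}^{\,w^*}N^{L\pi}(S,x)$$
*for every closed set $S\subset X$ and every $x\in S$.*

*Proof.* Take the norm (2.5). We use $\mathcal S=\mathrm U_p$ if $\|\cdot\|$ is $p$-uniformly smooth. Otherwise we use $\mathcal S=\mathrm F$ if it is Fréchet smooth, and $\mathcal S=\mathrm G$ if it is not.

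(a) Choose $r>0$ with $f(y)\ge f(\bar x)-\alpha\|y-\bar x\|$ on $\bar x+r\mathbb B$. Let $\eta>0$, and let $g$ be given by Lemma 2.3. By (F1), there is $u^*$ with $\|u^*\|\le\alpha/2$ such that $f+2\alpha g-u^*$ attains its minimum over this ball at some point $x$. Comparison with $\bar x$ gives
$$f(x)+2\alpha g(x)-\langle u^*,x-\bar x\rangle\le f(\bar x)+20\alpha\eta.\tag{3.1}$$
The left side is at least $f(\bar x)+\frac\alpha2\|x-\bar x\|-2\alpha\eta$. Hence $\|x-\bar x\|\le44\eta$. Using (3.1) again, together with $g\ge0$ and the choice of $r$, we get $|f(x)-f(\bar x)|\le44\alpha\eta$.

For small $\eta$, the point $x$ therefore belongs to $U_f(\bar x,\epsilon)$ and to the interior of the ball. By minimality and Lemma 2.3(ii), for $y$ near $x$,
$$f(y)-f(x)\ge\langle u^*-2\alpha g^*,y-x\rangle-2\alpha\sigma V(Jx,y).$$
Thus $x^*=u^*-2\alpha g^*$ lies in $\partial^\pi f(x)$, and $\|x^*\|\le11\alpha$. This argument uses the lower semicontinuity of $f$ only near $\bar x$.

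(b) The function $f-\bar x^*$ satisfies the hypothesis of (a) for every $\alpha>0$, and $\partial^\pi(f-\bar x^*)=\partial^\pi f-\bar x^*$.

(c) The smoothness assertions hold because $\|\cdot\|_\circ^2$ is of class $\mathcal S$. If $\|\cdot\|$ is $q$-uniformly convex, there is $c>0$ with
$$\|x\|^2+\|y\|^2-2\Big\|\frac{x+y}2\Big\|^2\ge c\|x-y\|^q,\qquad x,y\in\mathbb B;$$
this follows by applying [6, (2.9)] at the midpoint. Since $\|\cdot\|_\circ^2-\|\cdot\|^2$ is convex, the same inequality holds with $\|\cdot\|_\circ$ on the left. Hence $\|\cdot\|_\circ$ is $q$-uniformly convex.

(d) The new norm is Fréchet smooth, so $X$ is Asplund and $V(Jx,y)=o(\|y-x\|)$ as $y\to x$. In particular, $\partial^\pi f\subset\partial^Ff$.

Let $x^*\in\partial^\pi(f_1+f_2)(u)$. By (F2), $x^*$ is within $\epsilon/2$ of a sum of Fréchet subgradients of $f_1$ and $f_2$, taken at points of $U_{f_1}(u,\epsilon/2)$ and $U_{f_2}(u,\epsilon/2)$. Applying (b) to each of them with tolerance $\epsilon/4$ proves (1.3).

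Finally, (b) and the inclusion $\partial^\pi f\subset\partial^Ff$ show that the two subdifferentials have the same sequential limits. Both formulas now follow from (F2). □

**Remark 3.1.** The norm cannot always be left unchanged. Suppose that the unit sphere of a smooth norm on $\mathbb R^2$ contains a segment $I$. Then $V(Jx,y)=0$ for $x,y\in I$. Let $f_2$ be the squared Euclidean norm, and let $f_1=\psi_I-f_2$. The midpoint of $I$ minimizes $f_1+f_2$, but $\partial^\pi f_1$ is empty near it. So (1.3) fails.

We next show that the RNP is needed for the mere existence of V-proximal subgradients. The first step of the proof is the Huff–Morris construction [14], with the Asplund–Namioka–Bourgain slicing argument included for completeness. We then repeat the construction at infinitely many scales.

**Theorem 3.2.** *Let $X$ be any Banach space with a smooth norm. Then $X$ has the RNP if and only if every proper l.s.c. function that is bounded below has a V-proximal subgradient at some point. If $X$ fails the RNP, the norm is not trustworthy.*

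*Proof.* Suppose that $X$ has the RNP. Apply (F1) to $f+\|\cdot\|^2$ on a large ball, with $\|u^*\|\le1$. By coercivity the minimizer $x$ is an interior point, and so $u^*-2Jx\in\partial^\pi f(x)$.

Now suppose that $X$ fails the RNP. Then there are a nonempty closed convex set $C\subset\mathbb B$ and $c>0$ such that every slice of $C$ has diameter greater than $3c$ (see [11]).

**Step 1.** We find distinct points $b_1,b_2,\dots$ of $\mathbb B$, with no convergent subsequence, such that
$$b_i\in\overline{\operatorname{co}}\{b_l:l>i\}\quad\text{for all }i.\tag{3.2}$$

We claim that $C=\overline{\operatorname{co}}\,(C\setminus(E+c\mathbb B))$ for each finite $E\subset C$. Suppose not, and add the sets $C\cap(e+c\mathbb B)$, $e\in E$, one at a time. At some stage we obtain $C=\overline{\operatorname{co}}(A\cup D)$, where $A\ne C$ is closed and convex, and $D$ is convex with diameter at most $2c$. The set $A$ is nonempty, because $\operatorname{diam}C>3c$.

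Choose $z^*$ with $\sup_Az^*=\sup_Cz^*-1$. If a convex combination $\lambda a+(1-\lambda)d$, with $a\in A$ and $d\in D$, lies in the slice $\{z^*>\sup_Cz^*-c/4\}$, then $\lambda<c/4$. So it is within $c/2$ of $D$. By density, this slice of $C$ has diameter at most $3c$. This contradiction proves the claim.

Start with a singleton $B_1\subset C$. By the claim, we can choose finite sets
$$B_{n+1}\subset C\setminus\big((B_1\cup\dots\cup B_n)+c\mathbb B\big)$$
such that every point of $B_1\cup\dots\cup B_n$ is within $1/n$ of $\operatorname{co}B_{n+1}$. Listing $B_1,B_2,\dots$ in order gives the required sequence.

**Step 2.** For finite sequences $s$ of positive integers, we define points $x_s$, numbers $a_s$, radii $r_s>0$ and balls $W_s=x_s+2r_s\mathbb B$. Start with $x_\emptyset=0$, $a_\emptyset=0$ and $r_\emptyset=1/2$. If $s$ has length $k-1$, put
$$x_{si}=x_s+r_sb_i,\qquad a_{si}=a_s+2^{-i}r_s-k\big(\|x_{si}\|^2-\|x_s\|^2\big),\tag{3.3}$$
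and choose
$$0<r_{si}\le\frac{2^{-i}r_s}{300k}\tag{3.4}$$
so small that the balls $W_{si}$, $i\ge1$, are pairwise disjoint. These balls lie in $W_s\subset\mathbb B$. They form a locally finite family, since $r_{si}\to0$ and $(b_i)$ has no convergent subsequence.

Let $K$ be the set of points that lie, for every $k$, in some $W_t$ with $t$ of length $k$. Then $K$ is closed, and each $K\cap W_t$ is nonempty and relatively open in $K$. Each $y\in K$ determines a unique sequence of nested balls $W_t$. Let $f(y)$ be the limit of the corresponding numbers $a_t$, and put $f=+\infty$ off $K$.

In (3.3) we have $|a_{si}-a_s|\le3kr_s$. Hence the limit exists, and for $t$ of length $k\ge1$,
$$|f(y)-a_t|\le\sum_{l\ge0}3(k+1+l)2^{-l}r_t\le18kr_t,\qquad y\in K\cap W_t.\tag{3.5}$$
By (3.4) and (3.5), $f$ is bounded and continuous on $K$. So $f$ is proper, l.s.c. and bounded below on $X$.

**Step 3.** Suppose that $x^*\in\partial^\pi f(x)$, with constants $\sigma$ and $\rho$ in (1.2). Let $x\in W_{si}$, where $si$ has length $k$. Take $k$ so large that $k\ge\max\{\sigma,\|x^*\|\}$ and $4r_s\le\rho$. Put $z^*=x^*+2kJx$, so that $\|z^*\|\le3k$. By (1.2), the point $x$ minimizes over $W_s$ the function
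$$G(y)=f(y)+k\|y\|^2-\langle z^*,y\rangle .$$

Let $G_l=a_{sl}+k\|x_{sl}\|^2-\langle z^*,x_{sl}\rangle$. By (3.3),
$$G_l-G_i=r_s\big(2^{-l}-2^{-i}-\langle z^*,b_l-b_i\rangle\big).$$
By (3.2), there is $l>i$ with $\langle z^*,b_l-b_i\rangle\ge-2^{-i}/10$. For this $l$,
$$G_l-G_i\le-\tfrac4{10}\,2^{-i}r_s .$$
On the other hand, for $n\in\{i,l\}$ and $y\in K\cap W_{sn}$, (3.4) and (3.5) give
$$|G(y)-G_n|\le(18k+4k+6k)\,r_{sn}\le\tfrac1{10}\,2^{-i}r_s .$$
Thus $G(y)<G(x)$ for $y\in K\cap W_{sl}$, a contradiction. So $\partial^\pi f$ is empty everywhere.

Finally, Ekeland's variational principle gives a point $u$ that minimizes $f+\|\cdot-u\|$. Then $0\in\partial^\pi(f+\|\cdot-u\|)(u)$, whereas the right side of (1.3) is empty. □

Parts (a) and (b) of Theorem 3.1 apply to $\ell^1$, which is separable and has the RNP. The next result shows that the sum rule nevertheless fails there for every smooth norm. Its first step is a convex block argument in the style of James.

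**Theorem 3.3.** *If $X$ contains an isomorphic copy of $\ell^1$, then no smooth norm on $X$ is trustworthy.*

*Proof.* **Step 1.** Let $(v_i)$ be a bounded sequence, let $\varphi$ be convex and bounded on its convex hull, and let $\eta>0$. The numbers $m_n=\inf\{\varphi(v):v\in\operatorname{co}\{v_i:i\ge n\}\}$ increase to a finite limit $m$. Choose $n$ with $m_n>m-\eta/2$. Then choose successive convex blocks of $(v_i)_{i\ge n}$ at which $\varphi<m+\eta/2$. On the convex hull of these blocks, $\varphi$ oscillates by at most $\eta$. By repetition, the same can be achieved for finitely many functions at once.

Start with a sequence in $\mathbb B$ equivalent to the unit vector basis of $\ell^1$. We select a convex block sequence $(w_k)$ such that
$$\big|\,\|y+sw\|^2-\|y+sw'\|^2\big|\le4^{-k}\tag{3.6}$$
for all $k$, all $y\in\operatorname{co}\{0,w_1,\dots,w_{k-1}\}$, all $s\in[0,1]$, and all $w,w'\in\overline{\operatorname{co}}\{w_i:i\ge k\}$.

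At stage $k$, the pairs $(y,s)$ form a compact set, and the convex functions $w\mapsto\|y+sw\|^2$ depend on $(y,s)$ in a Lipschitz way, uniformly on $\mathbb B$. Apply the preceding paragraph to a sufficiently fine finite net of pairs. Take the first resulting block as $w_k$, and continue with the remaining blocks. This yields (3.6).

As a convex block sequence of an $\ell^1$-basis, $(w_k)$ satisfies
$$M^{-1}\sum_k|\alpha_k|\le\Big\|\sum_k\alpha_kw_k\Big\|\le\sum_k|\alpha_k|$$
for some $M\ge1$.

**Step 2.** Let $t_n=4^{-n}$ and $\Delta=\{\sum_k\alpha_kw_k:\alpha_k\ge0,\ \sum_k\alpha_k\le1\}$. Define $f_1=+\infty$ off $\Delta$, and on $\Delta$ put
$$f_1\Big(\sum_k\alpha_kw_k\Big)=\sum_n\Big[(t_n-\alpha_{2n-1})_++(t_n-\alpha_{2n})_+-|\alpha_{2n-1}-\alpha_{2n}|\Big].$$
The set $\Delta$ is closed and $f_1$ is continuous on it, so $f_1$ is l.s.c. Let $f_2$ be the support function of the weak* compact convex set
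$$Q=\{y^*\in M\mathbb B_*:\langle y^*,w_{2n-1}\rangle=-\langle y^*,w_{2n}\rangle\in[-1,1]\text{ for all }n\}.$$
Then $f_2$ is Lipschitz. By the Hahn–Banach theorem, $f_2=\sum_n|\alpha_{2n-1}-\alpha_{2n}|$ on $\Delta$. Since $V(Jy,y+th)=o(t)$ for fixed $y$ and $h$, every V-proximal subgradient of $f_2$ is a subgradient in the sense of convex analysis. It therefore lies in $Q$.

The point $u=\sum_nt_n(w_{2n-1}+w_{2n})$ has coefficient sum $2/3$ and minimizes $f_1+f_2$. Hence $0\in\partial^\pi(f_1+f_2)(u)$. Assume that (1.3) holds. For small $\epsilon$ it provides a point $x=\sum_k\alpha_kw_k\in\Delta$ with $\sum_k\alpha_k<1$, and $x^*\in\partial^\pi f_1(x)$ with $\operatorname{dist}(-x^*,Q)<1/2$. In particular,
$$\langle x^*,w_{2n-1}+w_{2n}\rangle>-1\quad\text{for all }n.\tag{3.7}$$

**Step 3.** If $\alpha_{2n-1}<t_n$ or $\alpha_{2n}<t_n$, then $f_1(x+t(w_{2n-1}+w_{2n}))\le f_1(x)-t$ for small $t>0$. This contradicts (1.2) and (3.7). So $\alpha_{2n-1},\alpha_{2n}\ge t_n$ for every $n$.

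Put $s_n=\alpha_{2n-1}+\alpha_{2n}$. Let $x_n^+$ and $x_n^-$ be the points of $\Delta$ obtained from $x$ by replacing $(\alpha_{2n-1},\alpha_{2n})$ with $(s_n,0)$ and $(0,s_n)$, respectively. Then $x_n^\pm\to x$, and
$$x=\lambda_nx_n^++(1-\lambda_n)x_n^-,\qquad\lambda_n=\alpha_{2n-1}/s_n .$$
The $n$-th term of $f_1$ equals $t_n-s_n$ at $x_n^\pm$, and it is at least $2t_n-s_n$ at $x$. Thus $f_1(x_n^\pm)\le f_1(x)-t_n$.

For large $n$, apply (1.2) at $x_n^\pm$ and average with weights $\lambda_n$ and $1-\lambda_n$. The linear terms cancel. Using (3.6) with $k=2n-1$, we obtain
$$4^{-n}\le\sigma\big(\lambda_n\|x_n^+\|^2+(1-\lambda_n)\|x_n^-\|^2-\|x\|^2\big)\le\sigma\,4^{-2n+1}.$$
This is false for large $n$. □

We close the section by combining the three theorems.

**Theorem 3.4.** *Let $X$ be a real Banach space.*

*(i) If $X$ is WCG, then it has an equivalent Fréchet smooth trustworthy norm if and only if both $X$ and $X^*$ have the RNP. In particular, every reflexive space has such a norm.*

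*(ii) If $X$ is a Banach lattice or is weakly sequentially complete, then it has an equivalent smooth trustworthy norm if and only if it is reflexive.*

*(iii) If $X$ is $p$-uniformly smooth and $q$-uniformly convex, then its norm is a limit, uniformly on bounded sets, of trustworthy norms that are $p$-uniformly smooth and $q$-uniformly convex.*

*Proof.* (i) Necessity follows from (F2) and Theorem 3.2. Conversely, if $X$ and $X^*$ have the RNP, then $X$ is Asplund and has a Fréchet smooth norm by (F3). Theorem 3.1 then applies. A reflexive space is WCG, and both it and its dual have the RNP.

(ii) Sufficiency follows from (i). For necessity, Theorems 3.2 and 3.3 show that $X$ has the RNP and does not contain $\ell^1$. The RNP excludes $c_0$, and a Banach lattice not containing $c_0$ is weakly sequentially complete [16]. By Rosenthal's $\ell^1$-theorem, a weakly sequentially complete space not containing $\ell^1$ is reflexive.

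(iii) The space is reflexive and its norm is Fréchet smooth. Apply Theorem 3.1(c) and (d). □

**Remark 3.2.** James's quasi-reflexive space and its dual are isomorphic to separable dual spaces, so both have the RNP. By Theorem 3.1, this nonreflexive space has a norm in which V-proximal normals generate the Clarke normal cone of every closed set. As noted in the introduction, normals defined by nearest points do not achieve this in any equivalent norm.

## 4. Conclusions

We have studied when the minimizers in local V-Moreau envelopes support a subdifferential calculus.

- On every reflexive space, and more generally on every WCG space that has the RNP together with its dual, they do so for a suitable equivalent norm. Their limits then give the Mordukhovich subdifferential.
- In the $p$-uniformly smooth and $q$-uniformly convex setting of [6, 8], trustworthiness can always be secured by an arbitrarily small change of norm that keeps $p$ and $q$. The V-notions are then those of the new norm.
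- If the space fails the RNP or contains $\ell^1$, no smooth norm is trustworthy.

Our characterization for general WCG spaces concerns Fréchet smooth norms. For norms that are only Gâteaux smooth, the results do not decide the case of non-Asplund spaces that have the RNP and contain no copy of $\ell^1$, such as the James tree space.
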